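# Cost Recovery Limits Online Optimization in Real-Time Peer-to-Peer Electricity Markets

Claude

*Autonomous unpublished manuscript*

**Abstract**—Online mechanisms for real-time peer-to-peer (P2P) electricity markets run few negotiation rounds per time step and rely on their memory of earlier steps. We determine how much this can achieve if, at every step and on every input, trades must balance exactly, all agents must recover their costs, and the market must run no deficit. The $N$ agents are truthful and may resell. They have convex Lipschitz costs and time-varying bounds that allow zero trade, and they exchange messages of any size along trading links for $K$ rounds per step. First, sublinear regret is impossible in general: the optimal worst-case regret over $T$ steps is $\Theta(NT\min\{1,\Delta/K\})$ for maximum degree $\Delta\ge2$ and $N\ge2\Delta K$. Second, every network has one memoryless mechanism with $J\ge4K$ rounds that earns, on every input, at least the fraction $N^{-8K/J}$ of the welfare of every such $K$-round mechanism. Third, an explicit market built from a high-dimensional expander shows that this exponent is optimal up to a constant factor, for $K\ge7$, $N\ge K^2$ and $J$ up to a small multiple of $K\log N/\log\log N$. At a fixed welfare fraction, memory thus saves at most a factor $O(\log N)$ in rounds, and it can save $\Omega(\log N/\log\log N)$.

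**Index Terms**—Peer-to-peer electricity market, cost recovery, non-stationary regret, lower bound, energy community, high-dimensional expander.

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $C_n(\cdot)$, $\tilde R(\cdot)$ | Cost of agent $n$; non-stationary regret |
| $N$, $T$, $\Delta$ | Number of agents; horizon; maximum degree |
| $K$, $J$ | Rounds per step of an online mechanism and of its memoryless competitor |
| $\Omega$, $\omega_n$ | Set of agents; neighbors of $n$ |
| $B_r(\cdot)$ | Agents within $r$ links of an agent or a set |
| $\underline E_n$, $\bar E_n$ | Energy bounds |
| $E_{nm}$, $E_n$, $p_{nm}$ | Trade; net injection; payment to $n$ from $m$ |
| $W_t$, $W_t^*$ | Realized and optimal welfare at step $t$ |
| $V(S)$, $\alpha(S)$ | Stand-alone welfare and share of a community $S$ |

## I. INTRODUCTION

Decentralized electricity markets are usually organized either as networks of bilateral trades or as local communities [2], [3]. In real time, both face a deadline that leaves room for only a few rounds of messages. Guo, Pinson, Chen, Yang and Yang [1] proposed to meet it by online optimization. Their online consensus ADMM performs one iteration per time step, starting from the previous trades and prices, and then rebalances the trades. They give an $O(\sqrt T)$ bound on non-stationary regret under a variation budget. They also argue that, for truthful agents, the mechanism combines long-run efficiency, cost recovery and revenue adequacy. Later work treats further spatial and temporal constraints [4].

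We ask how far any mechanism can go in this direction. The difficulty is that remembered information may be out of date. An agent that trades on the strength of an earlier negotiation does not know whether its distant counterparties still want the trade. Regret charges such a mistake only when it happens. Cost recovery forbids it on all inputs, so it restricts trade even in a market where nothing ever changes.

Known impossibility results for markets have other causes, namely incentives [5] or prices posted before costs are observed [6]. Without payments, the value of a larger communication radius has been studied in smooth, strongly convex online optimization [7] and in coordination games [8]. Boyar, Ellen and Larsen [9] study distributed algorithms with unreliable predictions, but allow more rounds when a prediction is wrong. A market deadline does not.

The closest technique is that of Kuhn, Moscibroda and Wattenhofer [10]. They approximate packing and covering programs within $N^{O(1/J)}$ in $J$ rounds by combining optimal solutions on the random clusters of Linial and Saks [11]. Our community mechanism borrows this idea. Their guarantee does not carry over to markets with resale, where small clusters may contain none of the optimal welfare. We show that the clusters nevertheless contain the welfare available to mechanisms that guarantee cost recovery. Our contributions, all in the model of Section II, are the following.

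- We determine the optimal worst-case regret under cost recovery and revenue adequacy up to an absolute constant, for $\Delta\ge2$ and $N\ge2\Delta K$ (Theorem 1). It is linear in $T$. Regret is linear even on a static path of more than $2K$ agents with quadratic costs (Proposition 1). Hence the three properties sought in [1] cannot all be guaranteed under a fixed deadline.
- We give one memoryless mechanism per network that competes with all such online mechanisms, input by input (Theorem 2). It earns a fraction $1-\epsilon$ of their welfare in $O(K\log N/\epsilon)$ rounds, and in $8K/\epsilon$ rounds on radial networks.
- We construct markets in which an online mechanism is exactly optimal after a learning phase and guarantees cost recovery on all inputs. Any memoryless mechanism needs $\Omega(K\log N/\log\log N)$ rounds to earn a constant fraction of that welfare (Theorem 3 and Corollary 1).

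Section II sets up the model and Section III describes the community mechanism. Section IV states the results, Section V gives two explicit markets, and Section VI concludes. The longer proofs are in the appendices.

## II. REAL-TIME PEER-TO-PEER MARKET WITH A DEADLINE

### A. Peer-to-Peer Trading

The $N\ge2$ agents are the vertices of a fixed, public trading graph with hop distance $d$. At each step, agent $n$ learns its *type* $(C_n,\underline E_n,\bar E_n)$. We omit the time index where possible.

**Assumption 1.** *The bounds satisfy $-1\le\underline E_n\le0\le\bar E_n\le1$. The cost $C_n:[-1,1]\to\mathbb R$ is convex, has slopes in $[0,1]$, and satisfies $C_n(0)=0$.*

The unit bounds fix the units of energy and money. The option of not trading is also what the cost recovery argument of [1] relies on. An *input* is any sequence of types that satisfy Assumption 1. It is *static* if the types never change.

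A positive $E_{nm}$ is a sale from $n$ to $m$, and $E_n=\sum_{m\in\omega_n}E_{nm}$. Trades are *feasible* if, for all $n$ and $m\in\omega_n$,

$$E_{nm}+E_{mn}=0, \tag{1}$$

$$\underline E_n\le E_n\le\bar E_n,\qquad \underline E_n\le E_{nm}\le\bar E_n. \tag{2}$$

These are the constraints of [1] for producers, consumers and prosumers, written in one form. Welfare is $W_t=-\sum_nC_n(E_n)$, and $W_t^*$ is its maximum over feasible trades. The non-stationary regret is

$$\tilde R(T)=\sum_{t=1}^T(W_t^*-W_t).$$

### B. Mechanisms and Market Properties

A *$K$-round mechanism*, with $K\ge1$, outputs feasible trades at every step of every input. The output of agent $n$ may depend on the current types in $B_K(n)$ and on the entire past of all agents. This covers every protocol with $K$ neighbor exchanges per step, counting those spent on rebalancing. Message size and local computation are unrestricted, and all agents relay messages.

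A mechanism is *memoryless* if its outputs depend only on the graph and the current types. We consider two forms of cost recovery.

**Definition 1.** *A mechanism is* viable *if $W_t\ge0$ at every step of every input. It is* self-settling *if, within the same deadline, the agents also output payments that always satisfy*

$$p_{nm}+p_{mn}=0,\qquad \sum_{m\in\omega_n}p_{nm}\ge C_n(E_n). \tag{3}$$

With $p_{nm}=\lambda_{nm}E_{nm}$, conditions (3) are revenue adequacy and cost recovery as used in [1]. Viability asks for less. If every agent receives at least its cost and the receipts sum to at most zero, then $W_t\ge0$. Viability is therefore necessary even when an operator settles all payments centrally after delivery.

**Remark 1.** *Randomization does not help. By convexity, replacing outputs by their expectations preserves feasibility and does not lower expected welfare or any expected profit. We therefore take mechanisms to be deterministic.*

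## III. OVERLAPPING-COMMUNITY MARKET MECHANISM

Each agent divides its capacity among several small communities, and each community clears on its own.

### A. Communities and Shares

For $A\subseteq\Omega$ write $A^+=B_{2K}(A)$. A random set $A$ is a *$(J,\Lambda)$-core* if any two agents of $A^+$ are always within distance $J$, and

$$0<\Pr[n\in A^+]\le\Lambda\Pr[n\in A]\quad\text{for all }n. \tag{4}$$

Appendix B constructs such cores. Take independent copies $A_1,A_2,\dots$ and put

$$Y_1=\Omega,\qquad S_j=Y_j\cap A_j^+,\qquad Y_{j+1}=Y_j\setminus A_j. \tag{5}$$

Almost surely $Y_j$ is eventually empty. The *share* of a nonempty set $S$ is

$$\alpha(S)=\Lambda^{-1}\,\mathbb E\,\#\{j:S_j=S\}, \tag{6}$$

and $S$ is a *community* if $\alpha(S)>0$. Shares do not depend on the types. By independence and (4), each agent $n$ satisfies

$$\sum_{S\ni n}\alpha(S)=\frac1\Lambda\sum_{j\ge1}(1-\Pr[n\in A])^{j-1}\Pr[n\in A^+]\le1. \tag{7}$$

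### B. Market Clearing

An agent *withdraws* if both its bounds become zero. Let $V(S)$ be the optimal welfare when all agents outside $S$ withdraw. Let $E^S$ be optimal trades for that problem, and let $\lambda^S_{nm}=\lambda^S_{mn}$ be multipliers of (1) on the links inside $S$. They exist because the constraints are linear and the costs extend to finite convex functions [12, Sec. 28]. At these prices, each member's trades maximize its profit subject to (2).

---

**Algorithm 1** Overlapping-community clearing, for agent $n$ at each step

1. Forward the current types for $J$ rounds.
2. For each community $S\ni n$, compute $(E^S,\lambda^S)$ from the types in $S$ by a common tie-breaking rule.
3. Output $E_{nm}=\sum_S\alpha(S)E^S_{nm}$ and $p_{nm}=\sum_S\alpha(S)\lambda^S_{nm}E^S_{nm}$, summing over the communities that contain $n$ and $m$.

---

**Lemma 1.** *Algorithm 1 is a memoryless, self-settling $J$-round mechanism. Its welfare is at least $\sum_S\alpha(S)V(S)$.*

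*Proof.* After step 1, each agent knows all types in its communities. The set defined by (2) is convex and contains zero, so (7) gives feasibility. Convexity, (7) and $C_n(0)=0$ give

$$C_n(E_n)\le\sum_{S\ni n}\alpha(S)C_n(E_n^S).$$

Summing over $n$ proves the welfare bound. Each agent's profit in each community is nonnegative, since zero trade is allowed. The same inequality then gives (3). $\square$

## IV. MARKET ANALYSIS

### A. Non-Stationary Regret Analysis

An agent that sees no gain from trade nearby cannot inject or consume, whatever it has learned before.

**Lemma 2.** *Suppose that at step $t$ there is a price $\lambda$ with $C_m(E)\ge\lambda E$ for all $m\in B_K(n)$ and all $E$. Suppose the inequality is strict for $m=n$ and $E\ne0$. Then every viable $K$-round mechanism sets $E_n=0$ at that step.*

*Proof.* Keep the past and all bounds, and at step $t$ give every agent outside $B_K(n)$ the cost $C_n$. The output of $n$ does not change. On this input, (1) and viability give

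$$0\le W_t=-\sum_m\big(C_m(E_m)-\lambda E_m\big).$$

Every bracket is nonnegative, so all of them vanish. Hence $E_n=0$. $\square$

**Theorem 1.** *Let $\Delta\ge2$ and $K\ge1$.*

*(a) For every $N\ge2\Delta K$, there are a graph with $N$ agents and degrees at most $\Delta$, and a static input, on which every viable $K$-round mechanism has*

$$\tilde R(T)\ge\tfrac1{54}NT\min\{1,\Delta/K\}.$$

*(b) Every graph with degrees at most $\Delta$ has a memoryless, self-settling $K$-round mechanism that, on every input, has*

$$\tilde R(T)\le25\,NT\min\{1,\Delta/K\}.$$

*Proof.* See Appendix A. $\square$

The input in (a) has zero path variation, and the proof needs viability only on inputs whose costs change once. A constant variation budget as in [1] therefore does not remove the obstruction, provided it permits one such change.

### B. The Value of Memory

By Theorem 1, memory improves worst-case regret by at most a constant factor. It could still help greatly on particular inputs. The next theorem bounds this help on every input.

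**Theorem 2.** *Fix a graph and $K\ge1$. In each case below there is a core, depending only on the graph and the parameters, for which Algorithm 1 has the stated guarantee. The guarantee holds at every step of every input, against the welfare $W_t$ of every viable $K$-round mechanism.*

*(a) For any integer $s\ge1$, it earns at least $N^{-1/s}W_t$ in $4Ks$ rounds.*

*(b) If the graph is a tree and $0<\epsilon<1$, it earns at least $(1-\epsilon)W_t$ in at most $8K/\epsilon$ rounds.*

*Proof.* See Appendix B. $\square$

Taking $s=\lceil\epsilon^{-1}\ln N\rceil$ in (a) gives the fraction $1-\epsilon$ on any graph. The proof uses viability on inputs in which agents withdraw, so it matters here that bounds may vary with time.

One might expect the dependence on $N$ to be an artifact of clustering. The following example shows that it is not.

**Theorem 3.** *Let $K\ge7$ and $\ell\ge1$ be integers, and let $0<\epsilon\le1$. There are a graph with at most $K(41\ell/\epsilon)^{63\ell}$ agents and a family of static inputs with positive optimal welfare $W^*$ such that the following hold.*

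*(a) One $K$-round mechanism is self-settling on all inputs. On every input of the family it earns $W^*$ at each step $t>\ell$.*

*(b) Every memoryless mechanism with at most $K\ell/14$ rounds, viable or not, earns at most $\epsilon W^*$ per step on some input of the family.*

*Proof.* See Section V-B and Appendix C. $\square$

Let $\varphi(N,K,J)$ be the supremum of the fractions that can be guaranteed, in the sense of Theorem 2, by memoryless $J$-round mechanisms on all graphs with $N$ agents.

**Corollary 1.** *Let $c=1/3780$. If $K\ge7$, $N\ge K^2$ and $4K\le J\le cK\ln N/\ln\ln N$, then*

$$N^{-8K/J}\le\varphi(N,K,J)\le N^{-cK/J}.$$

*The left inequality holds for all $N$, $K$ and $J\ge4K$.*

*Proof.* For the left inequality, use Theorem 2(a) with $s=\lfloor J/(4K)\rfloor\ge J/(8K)$.

For the right one, put $\ell=\lceil14J/K\rceil\le15J/K$ and $\epsilon=N^{-1/(252\ell)}\le N^{-cK/J}$. We have $252\ell\le\ln N/\ln\ln N$ and $\ln\ln N>1$. Hence $41\ell\le\ln N\le1/\epsilon$. The graph of Theorem 3 then has at most $K\epsilon^{-126\ell}=K\sqrt N\le N$ agents. Add isolated agents to reach $N$. $\square$

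At the upper end of this range, $\varphi=O(1/\log N)$. The number of rounds needed to replace memory at a fixed welfare fraction therefore lies between the orders $K\log N/\log\log N$ and $K\log N$.

## V. CASE STUDIES

### A. Illustrative Case with Quadratic Costs

Take a path with an even number $N$ of prosumers, all with bounds $[-1,1]$. Put $\beta=2/N$. Let $\sigma_n=1$ on the left half and $\sigma_n=-1$ on the right half. The static costs are

$$C_n(E)=\tfrac18E^2+\big(\tfrac12-\tfrac14\sigma_n\beta\big)E.$$

**Proposition 1.** *If $K<N/2$, every viable $K$-round mechanism earns at most the fraction $2K/N$ of the optimal welfare at every step of this input.*

*Proof.* Since $\sum_nE_n=0$,

$$W_t=\tfrac18\sum_n\big[\beta^2-(E_n-\sigma_n\beta)^2\big].$$

The injections $E_n=\sigma_n\beta$ are feasible, because the largest trade they require is $N\beta/2=1$. So $W_t^*=N\beta^2/8$. Lemma 2 forces $E_n=0$ for the $N-2K$ agents whose ball $B_K(n)$ lies in one half. Their terms vanish, and $W_t\le2K\beta^2/8$. $\square$

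With four prosumers and one exchange per step, at least half of the welfare is lost forever.

### B. A Market in Which Memory Pays

The market of Theorem 3 consists of long trading lines whose direction can be learned only over many steps. Small local trades earn a surplus that insures the lines against unexpected changes. Each site polls some of its neighbors and reduces its line flows according to the fraction that report a change. The insurance suffices if consecutive sites on a line obtain almost the same poll result on average, whichever agents have changed.

Such nested sampling properties are known from high-dimensional expanders and the double samplers of Dinur *et al.* [13]. We use a variant of the matrix groups of Kaufman and Oppenheim [14] and prove what we need directly.

*1) Sites:* By Bertrand's postulate, choose a prime $q$ with $(32\ell/\epsilon)^3\le q\le(41\ell/\epsilon)^3$. Put

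$$\tau=q^{-1/3}\le\frac{\epsilon}{32\ell},\qquad \kappa=\lfloor K/7\rfloor>\frac K{14}.$$

The *sites* are the elements of the group $\Gamma=\mathrm{SL}_3\big(\mathbb F_q[y]/(y^{\ell+1})\big)$. Write $e_{ij}$ for the matrix units. For $a,b,c\in\mathbb F_q$ let

$$\begin{aligned}
h_0(a,b,c)&=I+ae_{23}+by\,e_{31}+cy\,e_{21},\\
h_1(a,b,c)&=I+ae_{12}+be_{23}+ce_{13},\\
h_2(a,b,c)&=I+ae_{12}+by\,e_{31}+(ab-c)y\,e_{32}.
\end{aligned}$$

Direct multiplication gives, for each $i$,

$$h_i(a,b,c)\,h_i(a',b',c')=h_i(a+a',\,b+b',\,c+c'+ab'). \tag{8}$$

So the image $H_i$ of $h_i$ is a subgroup of order $q^3$. Distinct sites $\gamma,\gamma'$ are *adjacent* if $\gamma^{-1}\gamma'\in H_0\cup H_1\cup H_2$.

Let $u_1=I+e_{13}\in H_1$ and $u_2=I+ye_{31}\in H_2$. Let $g_j$ be the product of the first $j$ factors of $u_1u_2u_1u_2\cdots$, with $g_0=I$.

*2) Agents:* There are three groups of agents.

- Each site has a *hub* with bounds $[0,\epsilon]$ and zero cost. The hub is linked to a *customer* with bounds $[-\epsilon,0]$ and cost $C(E)=E$.
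- Hubs of adjacent sites are joined by a path of $\kappa$ links. Its inner agents are *relays* with zero bounds and zero cost.
- For each site $\gamma$ there is a *line* $L_\gamma$. It is a path of new agents, made of $4\ell$ segments of $\kappa$ links each. The segment ends are *junctions* $0,\dots,4\ell$, and junction $j$ is also linked to the hub of $\gamma g_j$. The segment from junction $j$ to junction $j+1$ is *owned* by the site $\gamma g_j$.

One end of each line is a *source*, with bounds $[0,1]$ and zero cost. The other is a *sink*, with bounds $[-1,0]$ and cost $E$. All other line agents have bounds $[-1,1]$ and cost $\max\{0,E\}$. The family of static inputs consists of the $2^{|\Gamma|}$ ways of choosing which end of each line is the source.

*3) Online Mechanism:* Nobody trades during the first $\ell$ steps. In that time, junction 0 of each line tells the line whether its type at step 1 was that of a source. This takes $4\ell\kappa\le K\ell$ rounds. The line treats junction 0 as its source if so, and as its sink otherwise. On any input, this fixes one member of the family, and each agent knows its own *nominal* type in that member.

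At each later step, a site is *flagged* if its hub, its customer or an agent of a segment it owns has a type that is not nominal. A segment includes both its junctions. Put $z(\gamma)=1$ if the coset $\gamma H_0$ contains a flagged site, and $z(\gamma)=0$ otherwise. The poll result and the flow level of a site are

$$\bar z(\gamma)=\frac1q\sum_{a\in\mathbb F_q}z\big(\gamma(I+ae_{12})\big),\qquad
\theta(\gamma)=\big(1-z(\gamma)\big)\max\Big\{0,\,1-\frac{\bar z(\gamma)}\tau\Big\}. \tag{9}$$

Trades and payments follow three rules. All other links carry no energy.

- If $z(\gamma)=0$, the hub of $\gamma$ sells $\epsilon$ to its customer at price 1.
- Every segment owned by $\gamma$ carries $\theta(\gamma)$ toward the nominal sink at price 0.
- Junction $j$ of $L_\gamma$, for $0<j<4\ell$, receives the compensation $|\theta(\gamma g_j)-\theta(\gamma g_{j-1})|$. Let $i=1$ for odd $j$ and $i=2$ for even $j$, so that both sites lie in the coset $\gamma g_jH_i$. The hubs with $z=0$ in that coset pay equal parts. The money passes along the relay paths to the junction's hub, and from there to the junction.

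If a coset has no hub with $z=0$, then $\theta$ vanishes on it and no compensation is due.

## VI. CONCLUSION

With exact balance and a fixed deadline, cost recovery and revenue adequacy at every step force linear worst-case regret, even for truthful agents. They also limit what earlier negotiations are worth. Overlapping communities that ignore the past earn nearly as much as any viable online mechanism when given a logarithmic factor more rounds, or a constant factor more on radial networks. The logarithmic factor is necessary up to a factor $\log\log N$, and we have not closed this gap.

The main restriction is that cost recovery is required at each step. Our lower bounds do not cover markets that offset losses against earlier profits. The hard instances use resale on graphs of large diameter, and we do not model must-run units or power flow constraints. The example of Section V-B is asymptotic: it is very large, has unbounded degrees, and sends payments over links that carry no energy.

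## APPENDIX A
### PROOF OF THE REGRET BOUNDS

**Lower bound.** Put $w=\min\{\lfloor\Delta/2\rfloor,K\}\ge\min\{\Delta,K\}/3$. A *block* has $2w+K$ layers of $w$ agents, with all links between consecutive layers. Its degrees are at most $2w\le\Delta$, and its size is at most $3wK\le N$. All bounds are $[-1,1]$, and the costs are as follows.

- The first $w$ layers are sellers with cost $\max\{0,E/3\}$.
- The next $K$ layers have cost $\max\{0,E\}$.
- The last $w$ layers are buyers with cost $\max\{2E/3,E\}$.

Let each seller inject 1 and each buyer consume 1. The flow between consecutive layers is at most $w^2$, and spreading it evenly over the $w^2$ links is feasible. So the optimal welfare of a block is at least $w^2/3$.

No buyer is within distance $K$ of a seller. Lemma 2 with $\lambda=1/6$ therefore gives $E_n=0$ for every seller. All other agents have $C_n(E)\ge5E/6$, so $W_t\le-\frac56\sum_nE_n=0$.

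Take as many disjoint blocks as fit, which is at least $N/(6wK)$, and leave the other agents isolated. The loss per step is at least $Nw/(18K)\ge\frac1{54}N\min\{1,\Delta/K\}$.

**Upper bound.** Since $W_t^*\le N$, any self-settling mechanism loses at most $N$ per step. It suffices to achieve a loss of at most $25\Delta N/K$. For $K\le5$, not trading does so. Otherwise put $r=\lfloor(K-1)/5\rfloor\ge K/10$.

*Step 1: Approximate optimization.* Use one variable per link, so that (1) holds. The trade bounds in (2) define a box $X$ that contains zero, and both ends of a link know its interval after one round. Let $\tilde C_n$ equal $C_n$ on $[\underline E_n,\bar E_n]$, continued with slope 0 on the left and slope 1 on the right. It is convex with slopes in $[0,1]$. Put $f=\sum_n\tilde C_n(E_n)$. Then $\min_Xf\le-W_t^*$.

Following Nesterov [15], replace each $\tilde C_n$ by its Moreau envelope with parameter $\mu=2\Delta/r$. This lowers $f$ by an amount between $0$ and $\mu N/2$. The new objective has a gradient with Lipschitz constant $L=2\Delta/\mu$, since the graph Laplacian has norm at most $2\Delta$.

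For such a convex objective, $r$ iterations of the accelerated projected gradient method, started at zero, leave an error of at most $2L\|x^*\|_2^2/(r+1)^2$, where $x^*$ is a minimizer [16, Thm. 4.4]. Each iteration takes one exchange of marginal costs. Since $\|x^*\|_2^2\le\Delta N/2$, we obtain trades in $X$ with

$$f\le-W_t^*+\frac{2\Delta^2N}{\mu r^2}+\frac{\mu N}2=-W_t^*+\frac{2\Delta N}r. \tag{10}$$

*Step 2: Short contracts.* We trace these trades by proportional sharing [17]. Let $x_{nm}=\max\{0,E_{nm}\}$, let $E_n^\pm=\max\{0,\pm E_n\}$, and put

$$\nu_n=E_n^++\sum_mx_{mn}=E_n^-+\sum_mx_{nm}.$$

Start mass $E_n^+$ at each $n$. Mass at $n$ moves to $m$ in proportion $x_{nm}/\nu_n$ and stops in proportion $E_n^-/\nu_n$. By induction on the number of moves, the total mass visiting $n$, counted with multiplicity, is at most $\nu_n$. So at most $x_{nm}$ crosses from $n$ to $m$, and at most $E_n^-$ stops at $n$. All crossings total at most $\Delta N/2$, so the mass that makes more than $r$ moves is at most $\Delta N/(2r)$.

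Call each walk that stops after at most $r$ moves a *contract*. Its volume is its mass, its seller is its first agent, and its buyer is its last. No agent is both a seller and a buyer. Keep only the trades made up by the contracts. Sellers' costs do not rise. Since $\sum_nE_n^+=\sum_nE_n^-$, buyers lose at most $\Delta N/(2r)$ units in total. So $f$ rises by at most that amount.

*Step 3: Net bounds.* Each seller above $\bar E_n$ scales its contracts down to that bound. It saves 1 per unit and the buyers lose at most 1 per unit, so $f$ does not rise. Then each buyer below $\underline E_n$ scales its contracts down to that bound. It loses nothing, so again $f$ does not rise. Every trade lies between zero and its value in Step 1. Hence the trades are now feasible, and $f$ is their true cost.

*Step 4: Prices.* For the current injections $E_n\ne0$, let $\bar c_n=C_n(E_n)/E_n$. Cancel each contract whose seller has a larger $\bar c$ than its buyer. The final injection $E_n'$ lies between $0$ and $E_n$, so feasibility is kept, and convexity gives $C_n(E_n')\le\bar c_nE_n'$. Therefore

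$$\sum_nC_n(E_n')\le\sum_{\text{kept contracts}}\text{volume}\times(\bar c_{\rm seller}-\bar c_{\rm buyer})\le\sum_nC_n(E_n).$$

The last inequality holds because the sum over all contracts equals the right side, and only nonnegative terms were removed.

Price each remaining contract at $(\bar c_{\rm seller}+\bar c_{\rm buyer})/2$ on every link it uses. Resale breaks even, and each seller or buyer receives at least $\bar c_nE_n'\ge C_n(E_n')$. So (3) holds.

Step 1 takes $r+1$ rounds. The tracing, the two scalings and the pricing take $r$ rounds each, since a contract has at most $r$ links. The total is $5r+1\le K$. By (10) and Step 2, the loss is at most $5\Delta N/(2r)\le25\Delta N/K$. $\square$

## APPENDIX B
### PROOF OF THE COMMUNITY GUARANTEE

Fix a viable $K$-round mechanism, an input and a step $t$. For $S\subseteq\Omega$, let $U(S)$ be the mechanism's welfare at step $t$ if the past is unchanged and all agents outside $S$ withdraw at that step. Then

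$$U(\Omega)=W_t,\qquad U(\emptyset)=0,\qquad 0\le U(S)\le V(S). \tag{11}$$

**Lemma 3.** *For all $Y,A\subseteq\Omega$, we have $U(Y)\le U(Y\cap A^+)+U(Y\setminus A)$.*

*Proof.* The contribution $-C_n(E_n)$ of agent $n$ to $U(S)$ depends only on $S\cap B_K(n)$. We check the identity

$$U(Y)+U\big((Y\cap A^+)\setminus A\big)=U(Y\cap A^+)+U(Y\setminus A) \tag{12}$$

one agent at a time.

Suppose $B_K(n)$ misses $A$. Then removing $A$ does not affect $n$. Its contributions to the first and fourth terms agree, as do those to the second and third.

Suppose $B_K(n)$ meets $A$. Then $B_K(n)\subseteq A^+$, so intersecting with $A^+$ does not affect $n$. Its contributions to the first and third terms agree, as do those to the second and fourth.

This proves (12). Its second term is nonnegative by viability. $\square$

Apply Lemma 3 repeatedly along (5). With (11), this gives $W_t\le\sum_jV(S_j)$ almost surely. Taking expectations and using (6),

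$$W_t\le\Lambda\sum_S\alpha(S)V(S).$$

By Lemma 1, Algorithm 1 earns at least $W_t/\Lambda$. It remains to construct the cores.

**General graphs.** We use balls with a random radius, as in [11]. Let $\Lambda=N^{1/s}$ and $\psi(j)=\max\{0,\Lambda^{s-j}-1\}$. Then

$$\psi(0)=N-1,\qquad \psi(j-1)\le\Lambda\psi(j)+\Lambda-1\quad(j\ge1).$$

Choose a uniform agent $m$ and an independent $i\in\{0,\dots,s-1\}$ with $\Pr[i\ge j]=\psi(j)/\psi(0)$. Put $A=B_{2Ki}(m)$. Then $A^+=B_{2K(i+1)}(m)$, so any two of its agents are within distance $4Ks$.

Fix $n$ and let $j_m=\lceil d(n,m)/(2K)\rceil$, with $\psi(\infty)=0$. Then

$$\begin{aligned}
N\psi(0)\Pr[n\in A^+]&=\psi(0)+\sum_{m\ne n}\psi(j_m-1)\\
&\le\psi(0)+(N-1)(\Lambda-1)+\Lambda\sum_{m\ne n}\psi(j_m)\\
&=\Lambda\Big(\psi(0)+\sum_{m\ne n}\psi(j_m)\Big)=\Lambda N\psi(0)\Pr[n\in A].
\end{aligned}$$

So $A$ is a $(4Ks,N^{1/s})$-core, which proves (a).

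**Trees.** Root the tree and put $D=\lceil4K/\epsilon\rceil$. Choose a uniform residue modulo $D$, and cut every link whose parent end has a depth with that residue. The pieces have diameter at most $2(D-1)\le8K/\epsilon$. A ball $B_{2K}(n)$ is connected and has links on at most $4K$ levels, so it is cut with probability at most $4K/D\le\epsilon$.

Pad the list of pieces with empty sets to length $N$, and choose a uniform entry $Q$. Let $A=\{n:B_{2K}(n)\subseteq Q\}$. Then $A^+\subseteq Q$, so $\Pr[n\in A^+]\le1/N$, while $\Pr[n\in A]\ge(1-\epsilon)/N$. This is a core with $\Lambda=1/(1-\epsilon)$, which proves (b). $\square$

## APPENDIX C
### PROOF OF THE SEPARATION

We use the market of Section V-B. There are at most $q^{9(\ell+1)}$ sites and at most $3+4\ell\kappa+3q^3\kappa\le Kq^3$ agents per site. The number of agents is thus at most $Kq^{21\ell}\le K(41\ell/\epsilon)^{63\ell}$.

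**Lemma 4.** *The middle junction of each line is at distance at least $\kappa\ell$ from both ends of that line.*

*Proof.* Assign to each hub, customer and junction the site of the corresponding hub. A shortest path between two such agents changes site only by traversing a whole segment or relay path. Each traversal takes $\kappa$ links and multiplies the site on the right by an element of $H_0\cup H_1\cup H_2$. A product of fewer than $\ell$ such elements has entries of degree less than $\ell$ in $y$.

Junctions $0$, $2\ell$ and $4\ell$ of $L_\gamma$ have sites $\gamma$, $\gamma(u_1u_2)^\ell$ and $\gamma(u_1u_2)^{2\ell}$. Since $u_1u_2=I+e_{13}+y(e_{11}+e_{31})$, the coefficient of $y^\ell$ in $(u_1u_2)^\ell$ is $(e_{11}+e_{31})^\ell=e_{11}+e_{31}\ne0$. So at least $\ell$ traversals are needed. $\square$

**Lemma 5.** *For any set of flagged sites, any $i\in\{1,2\}$ and any coset $Q=\gamma_0H_i$,*

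$$\sum_{\gamma\in Q}|\theta(\gamma u_i)-\theta(\gamma)|\le8\tau\,\#\{\gamma\in Q:z(\gamma)=0\}.$$

*Proof.* Let $\gamma=\gamma_0h_i(a,b,c)$ be uniform in $Q$, and put $\zeta=\mathbb E\,z(\gamma)$. By (8),

$$h_i(a,b,c)=h_i(a,0,c-ab)\,h_i(0,b,0).$$

The last factor lies in $H_0$, and $z$ is constant on each coset $\gamma H_0$. Hence $z(\gamma)=F(a,c-ab)$ for some function $F:\mathbb F_q^2\to\{0,1\}$ with mean $\zeta$. Also $I+a'e_{12}=h_i(a',0,0)$, so (8) and (9) give

$$\bar z(\gamma)=\frac1q\sum_{a'\in\mathbb F_q}F(a',c-a'b).$$

The variables $c-a'b$ are uniform and pairwise independent. Let $\zeta_{a'}$ be the mean of $F(a',\cdot)$. Then $\mathbb E\,\bar z=\zeta$, and by concavity

$$\operatorname{Var}\bar z=\frac1{q^2}\sum_{a'}\zeta_{a'}(1-\zeta_{a'})\le\frac{\zeta(1-\zeta)}q=\tau^3\zeta(1-\zeta). \tag{13}$$

Put $\theta_0=\max\{0,1-\zeta/\tau\}$. We claim that

$$\mathbb E\,|\theta(\gamma)-\theta_0|\le4\tau(1-\zeta). \tag{14}$$

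Suppose $\zeta\le2\tau$. By (9), $|\theta-\theta_0|\le z+|\bar z-\zeta|/\tau$. By (13), the expectation is at most $2\tau+\sqrt{2\tau^4}/\tau=(2+\sqrt2)\tau$. Since $\tau\le1/32$, we have $1-\zeta\ge15/16$, and (14) follows.

Suppose $\zeta>2\tau$. Then $\theta_0=0$, and $\theta>0$ requires $\bar z<\tau<\zeta/2$. By Chebyshev's inequality and (13), this has probability at most $4\tau^3(1-\zeta)/\zeta\le2\tau^2(1-\zeta)$. As $\theta\le1$, (14) follows again.

Finally, $\gamma u_i$ is also uniform in $Q$. The triangle inequality and (14) give $\mathbb E\,|\theta(\gamma u_i)-\theta(\gamma)|\le8\tau(1-\zeta)$. Multiply by $|Q|$. $\square$

**Deadline.** A hub is within $\kappa+1\le2\kappa$ links of every agent on its site's segments. It therefore knows whether its site is flagged after $2\kappa$ rounds. It knows $z$ after $3\kappa$ rounds and $\theta$ after $4\kappa$ rounds. After $5\kappa$ rounds it knows both functions on its cosets of $H_1$ and $H_2$. These values determine the trades and payments at that hub, on its relay paths and on its segments. Passing them on takes at most $2\kappa$ more rounds, for a total of $7\kappa\le K$.

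**Feasibility on all inputs.** Relays never trade energy. If any other agent is not nominal, its site, or the owner of each segment containing it, has $z=1$. So all its trades are zero. A nominal hub or customer trades $0$ or $\epsilon$. A nominal line agent has at most one incoming and one outgoing flow, each in $[0,1]$. Sources only sell and sinks only buy. Hence (1) and (2) hold.

**Cost recovery on all inputs.** Customers, relays, sources and the inner agents of segments break even. Sinks pay nothing and have nonpositive cost. The cost of an inner junction is at most the absolute difference of its two flows, which is its compensation. Hubs with $z=1$ only pass money on.

It remains to consider hubs with $z=0$. For each $j$, the map $\gamma\mapsto\gamma g_{j-1}$ is a bijection of $\Gamma$, and there are at most $2\ell$ indices $j$ of each parity. So the compensation charged to a coset $Q$ of $H_i$ is at most

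$$2\ell\sum_{\gamma\in Q}|\theta(\gamma u_i)-\theta(\gamma)|.$$

By Lemma 5, each paying hub owes at most $16\ell\tau$ for that coset. It lies in one coset of $H_1$ and one of $H_2$, so it owes at most $32\ell\tau\le\epsilon$. Its sale earns $\epsilon$ at zero cost. The mechanism is therefore self-settling.

**Welfare on the family.** On each line $L_\gamma$, fix one line link at the middle junction. For any feasible trades, let $f_\gamma\in[-1,1]$ be the flow on that link toward the sink. Let $\Omega'$ consist of the customers and the line agents on the sink side of these links. Agents in $\Omega'$ have $C_n(E_n)\ge E_n$, and all others have $C_n(E_n)\ge0$. So welfare is at most the net flow into $\Omega'$. That flow comes from the fixed links and from the hubs, each of which sells at most $\epsilon$. Thus

$$W_t\le\epsilon|\Gamma|+\sum_{\gamma\in\Gamma}f_\gamma\le(1+\epsilon)|\Gamma|. \tag{15}$$

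On an input of the family, no site is flagged and $\theta\equiv1$ after step $\ell$. The online mechanism then earns $(1+\epsilon)|\Gamma|$, which equals $W^*$ by (15). This proves Theorem 3(a).

Now take a memoryless mechanism with at most $K\ell/14<\kappa\ell$ rounds. Exchanging the source and the sink of $L_\gamma$ changes only the types of its two ends. By Lemma 4, the output of its middle junction stays the same, so $f_\gamma$ changes sign. Each $f_\gamma$ therefore has average zero over the family. By (15), some input of the family has $W_t\le\epsilon|\Gamma|\le\epsilon W^*$ at every step. This proves Theorem 3(b). $\square$
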